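\documentclass[preprint,aps,amsmath]{revtex4}
\usepackage{amssymb}
\newcommand{\E}{{\mathbb E}}

\begin{document}

\title{A Short Proof of the Convergence Bounds for the Wang-Landau Algorithm with Optimal Modification Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou and Su argued from approximate recursions that, with an optimally chosen modification factor, the statistical error of the Wang-Landau algorithm decays at least as fast as $1/\sqrt t$ and no faster than $1/t$. We give a short proof of both statements for the exact process. The upper bound rests on one identity: an exponential of the usual convergence measure changes by a factor that is affine in the probability of the selected bin. The lower bound is the triangle inequality. The proof covers the exact optimum and its usual approximations, any number of bins, and any starting point.
\end{abstract}
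\maketitle

\section{Introduction}

The Wang-Landau (WL) algorithm estimates a density of states by multiplying the current estimate in each visited bin by a modification factor $f>1$.\cite{Wang01} Its accuracy depends on how $f$ is brought down to $1$. The original rule $f\to\sqrt f$ makes the error saturate, which Belardinelli and Pereyra cured by taking $\ln f\propto1/t$.\cite{Belardinelli07}

Zhou and Bhatt isolated the part of the algorithm that does not depend on the physical model, a Markov process on probability vectors, and introduced a measure $\mu$ of its convergence.\cite{Zhou05} Zhou and Su proposed to choose $f$ at each step so as to maximize the expected gain in $\mu$.\cite{Zhou08} Their main result is that the squared error then lies between $1/t^2$ and $1/t$. For the upper bound they expand the gain, keep the leading terms, and compare the resulting recursion with an auxiliary sequence. For the lower bound they introduce a deterministic greedy algorithm, a second expansion and a second auxiliary sequence. They acknowledge these approximations. The expansions hold only near the uniform distribution, and the process is not confined there.

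Later work has treated other schedules. Jacob and Ryder studied when the flat histogram criterion is reached in finite time.\cite{Jacob14} For deterministic schedules, Fort \textit{et al.} proved convergence and a central limit theorem,\cite{Fort15} Zhang \textit{et al.} showed the asymptotic optimality of the inverse-time formula,\cite{Zhang17} and Dai and Liu obtained a mean squared error of order $1/t$.\cite{Dai20} The proofs of Refs.~\onlinecite{Fort15} and \onlinecite{Dai20} allow correlated sampling, which we do not, and they rely on a separate stability argument and on general theorems of stochastic approximation. They do not cover a factor that depends on the current error, and we know of no earlier complete proof for that case.

The purpose of this paper is to give such a proof by a direct route. We replace $\mu$ with $e^{-\mu/N}$, where $N$ is the number of bins. Up to normalization, this is the Lyapunov function that Dai and Liu use for the averaged dynamics.\cite{Dai20} Our observation is that its expectation after one step of the \emph{random} dynamics is known in closed form, for every $f$ and on the whole simplex. No stability argument is then required.

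In Sec.~\ref{sec2} we locate the optimal factor and derive this identity. In Sec.~\ref{sec3} we state and prove the two bounds, and Sec.~\ref{sec4} contains our conclusions. No result of the papers above is used in the proofs.

\section{The optimal modification factor}
\label{sec2}

We work in the setting of Refs.~\onlinecite{Zhou05} and \onlinecite{Zhou08}. There are $N\ge2$ bins. The state is a probability vector $p$, where $p_i>0$ is proportional to the ratio of the exact to the estimated density of states in bin $i$. Bin $l$ is drawn with probability $p_l$, and the next state is
\begin{equation}
\label{step}
p_i'=\frac{p_if^{-\delta_{il}}}{1-yp_l},\qquad y=1-\frac1f .
\end{equation}
We write $\E_p$ for the average over $l$. The estimate is exact at $\bar p=(1/N,\dots,1/N)$, and the statistical error is $\|p-\bar p\|$ in the Euclidean norm. Put
\[
S=\|p-\bar p\|^2,\qquad Q=\sum_ip_i^2=\frac1N+S,\qquad m=\max_ip_i,\qquad \mu=\sum_i\ln(Np_i).
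\]

The optimal factor $f_c$ maximizes
$G=\E_p[\mu'-\mu]=\ln(1-y)-N\sum_kp_k\ln(1-yp_k)$. We have
\[
\frac{\partial G}{\partial y}=f\left[\sum_k\frac{Np_k^2}{1+(f-1)(1-p_k)}-1\right].
\]
For $p\neq\bar p$ the bracket decreases strictly from $NS$ to $-1$ as $f$ runs from $1$ to $\infty$, so $f_c$ is its unique zero. Replacing $p_k$ in the denominators by its extreme values gives
\begin{equation}
\label{fc}
\frac{NS}{1-\min_ip_i}\le f_c-1\le\frac{NS}{1-m}.
\end{equation}
We call a rule $f=f(p)$ \emph{admissible} if
\begin{equation}
\label{adm}
NS\le f-1\le\frac{NS}{1-m}.
\end{equation}
Thus $f_c$ is admissible, and so is $f=1+NS$. The approximation $y=NS$, on which the analysis of Ref.~\onlinecite{Zhou08} is based, satisfies Eq.~(\ref{adm}) whenever $NS\le m$, and in particular for $S\le1/N^2$. Their finer approximation $y=NS/(1-N\sum_kp_k^3)$ also satisfies it near $\bar p$, because $N\sum_kp_k^3+NS=1/N+O(S)$ while $m\ge(1+\sqrt S)/N$. Far from $\bar p$ these two formulas can give $y\ge1$ and lose their meaning. They may be continued there by any admissible rule.

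An admissible rule never leads from $p\ne\bar p$ to $\bar p$. Indeed, a largest coordinate grows unless its bin is drawn, and in that case it becomes $m/[1+(f-1)(1-m)]\ge m/(NQ)>1/N$.

Now consider
\[
\Gamma=e^{-\mu/N}=\Big(\prod_iNp_i\Big)^{-1/N}\ge1,
\]
the ratio of the arithmetic to the geometric mean of the $p_i$. Multiplying Eq.~(\ref{step}) over $i$ gives $\Gamma'=f^{1/N}(1-yp_l)\Gamma$. This is affine in $p_l$, and $\E_p[p_l]=Q$. Hence
\begin{equation}
\label{key}
\E_p[\Gamma']=\rho\,\Gamma,\qquad
\rho=f^{1/N}(1-yQ)=f^{1/N-1}\big[1+(f-1)(1-Q)\big].
\end{equation}

It remains to estimate $\rho$. Write $s=NS$ and $z=f-1$. Differentiating $\rho$ with respect to $z$ at fixed $p$, we find
\begin{equation}
\label{int}
N(1-\rho)=\int_0^z\omega(u)\,dB(u),\qquad
\omega(u)=(1+u)^{1/N-2},\quad B(u)=su-\frac{1-Q}{2}u^2 .
\end{equation}
At the two ends of the admissible range,
\[
B(s)=\frac{s^2}{2}(1+Q),\qquad
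B\Big(\frac{s}{1-m}\Big)=\frac{s^2}{2}\left[1+\frac{Q-m^2}{(1-m)^2}\right].
\]
Both values are at least $\beta=(1+1/N)s^2/2$, since $Q\ge1/N$ and $Q-m^2\ge(1-m)^2/(N-1)$. As $B$ is concave and $B(0)=0$, we have $B\ge0$ on $[0,s]$ and $B\ge\beta$ on $[s,z]$. The weight $\omega$ decreases, so integration by parts gives
\begin{equation}
\label{parts}
N(1-\rho)=\omega(z)B(z)+\int_0^zB\,|\omega'|\,du\ \ge\ \beta\,\omega(s).
\end{equation}
Therefore, for every admissible rule and every $p$,
\begin{equation}
\label{rho}
1-\rho\ \ge\ \frac{(N+1)S^2}{2(1+NS)^2}.
\end{equation}

\section{Decay of the error with the optimal $f$}
\label{sec3}

We can now state the result. Let $S(t)$ be the squared error after $t$ steps.

\medskip
\noindent\textbf{Theorem.} \textit{Take any admissible rule and any initial state $p(0)\neq\bar p$.}

\textit{(i) Almost surely $S(t)\to0$, and}
\[
\limsup_{t\to\infty}\,t\,\E[S(t)]\le\frac{N}{N+1}.
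\]
\textit{Moreover, given $\epsilon>0$, if $S(0)$ is below a threshold depending only on $N$ and $\epsilon$, then $\E[S(t)]\le(1+\epsilon)/[t+1/S(0)]$ for all $t\ge0$.}

\textit{(ii) Along every sequence of bins, random or not, for which $S(t)\to0$,}
\[
\liminf_{t\to\infty}\,t^2S(t)\ge1-\frac1N .
\]
\textit{If $y=NS$ near $\bar p$, then $S(t)\ge[t+S(0)^{-1/2}]^{-2}$ for as long as the states stay in a certain fixed neighborhood of $\bar p$.}
\medskip

In terms of the error $\sqrt{S(t)}$, these are the bounds $1/\sqrt t$ and $1/t$ of Zhou and Su. Below, the symbols $O$ and $o$ refer to $p\to\bar p$, and the estimates they express are uniform over admissible rules.

\subsection{Upper bound}

Let $V=2(\Gamma-1)/N$. Since $-\mu=\sum_i[Np_i-1-\ln(Np_i)]=N^2S/2+O(S^{3/2})$,
\begin{equation}
\label{VS}
V=S+O(S^{3/2}).
\end{equation}
Outside any neighborhood of $\bar p$, $V$ is bounded below by a positive constant, because the geometric mean is continuous on the closed simplex and is maximal only at $\bar p$.

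The relative change of $V$ in one step, and its mean decrease, are
\[
\xi=\frac{V'}{V}-1=\frac{\Gamma'/\Gamma-1}{1-1/\Gamma}\ge-1,
\qquad
\gamma=-\E_p[\xi]=\frac{1-\rho}{1-1/\Gamma}.
\]
By Eqs.~(\ref{rho}) and (\ref{VS}),
\begin{equation}
\label{gamma}
\gamma\ge\Big(1+\frac1N-o(1)\Big)V,\qquad
\inf_{S\ge\delta}\gamma>0\quad\text{for each }\delta>0 .
\end{equation}

This is all that the rate $1/t$ requires: a reader who wants only the exponent may go to Eq.~(\ref{drift}) and take $a=1$. To retain the constant in passing from $V$ to $S$, we use a power $V^a$ with $a$ slightly above $1$, a standard device in the Lyapunov function method.\cite{Lamperti60} For this we need, with $C=C(N)$,
\begin{equation}
\label{second}
\E_p[\xi^2]\le C\gamma .
\end{equation}
Near $\bar p$ we have $y=O(S)$ and $\Gamma'/\Gamma-1=y(1/N-p_l)+O(y^2)=O(S^{3/2})$, so $\xi^2=O(S)=O(\gamma)$. Away from $\bar p$, both $\gamma$ and $1-1/\Gamma$ are bounded below, and
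\[
\E_p[(\Gamma'/\Gamma)^2]\le f(1-yQ)=1+z(1-Q)\le1+2s\le2N,
\]
where we used $1-Q\le1-m^2\le2(1-m)$ and Eq.~(\ref{adm}). This proves Eq.~(\ref{second}).

For $1\le a\le2$, multiplying Bernoulli's inequality $(1+\xi)^{a-1}\le1+(a-1)\xi$ by $1+\xi$ gives $(1+\xi)^a\le1+a\xi+(a-1)\xi^2$. Hence
\[
\E_p[(1+\xi)^a]\le1-a\theta\gamma,\qquad \theta=1-(a-1)C .
\]
Fix $b$ with $1<b<1+1/N$, and choose $a\in(1,3/2]$ so that $\theta(1+1/N)>b$. By Eq.~(\ref{gamma}), $\theta\gamma\ge bV$ in a neighborhood of $\bar p$, and $\theta\gamma\ge b/K$ outside it for some constant $K>0$. So, on the whole simplex,
\begin{equation}
\label{drift}
\E_p[(V')^a]\le V^a-ab\,\frac{V^{a+1}}{1+KV}.
\end{equation}

Put $v_t=(\E[V(t)^a])^{1/a}$. This is positive, and it is finite because only finitely many states can be reached in $t$ steps. The Cauchy-Schwarz and Jensen inequalities give, at time $t$,
\[
v_t^{2a}\le\E\left[\frac{V^{a+1}}{1+KV}\right]\E\big[V^{a-1}+KV^a\big]
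\le\E\left[\frac{V^{a+1}}{1+KV}\right]v_t^{a-1}(1+Kv_t).
\]
Averaging Eq.~(\ref{drift}) therefore yields $(v_{t+1}/v_t)^a\le1-ax\le e^{-ax}$, with $x=bv_t/(1+Kv_t)$. Thus $v_t/v_{t+1}\ge1+x$, that is,
\begin{equation}
\label{recip}
\frac1{v_{t+1}}\ge\frac1{v_t}+\frac{b}{1+Kv_t}.
\end{equation}
Each step adds at least $b/(1+Kv_0)$ to $1/v_t$. Hence $v_t\to0$, the last term tends to $b$, and $\limsup tv_t\le1/b$.

By Eq.~(\ref{VS}) near $\bar p$, and by $S\le1$ elsewhere, there is a constant $C_1$ such that $S\le V+C_1V^a$ everywhere. Consequently
\begin{equation}
\label{back}
\E[S(t)]\le v_t+C_1v_t^a ,
\end{equation}
and letting $b\uparrow1+1/N$ proves the asymptotic bound in (i). For fixed $b$ and small $S(0)$ we have $v_0=(1+o(1))S(0)$ and $b/(1+Kv_0)\ge1$. Then $v_t\le1/(t+1/v_0)$, and Eq.~(\ref{back}) gives the bound for all $t$. Finally, $V(t)$ is a nonnegative supermartingale, so it converges almost surely.\cite{Neveu75} The limit is zero by Fatou's lemma, since $\E[V(t)]\le v_t\to0$. This proves (i).

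\subsection{Lower bound}

Let $e_l$ be the $l$th unit vector. Equation~(\ref{step}) can be written as
\[
p'-p=\frac{yp_l}{1-yp_l}\,(p-e_l).
\]
Suppose that $y\le(\kappa+o(1))NS$. By Eq.~(\ref{adm}), every admissible rule satisfies this with $\kappa=N/(N-1)$. Whichever bin is selected, the step then has length at most $(\lambda+o(1))S$, where $\lambda=\kappa\sqrt{1-1/N}$. For $r=\sqrt S$, the triangle inequality gives $r'\ge r-(\lambda+o(1))r^2$, and so
\begin{equation}
\label{low}
\frac1{r'}\le\frac1r+\lambda+o(1).
\end{equation}
Summing along a sequence with $r(t)\to0$, we obtain $\liminf t^2S(t)\ge\lambda^{-2}=1-1/N$. For $y=NS$ we may take $\kappa=1$. Then $\lambda<1$, so $1/r'\le1/r+1$ in a neighborhood of $\bar p$. This proves (ii) and completes the proof of the theorem.

The greedy algorithm of Ref.~\onlinecite{Zhou08}, which always selects a most probable bin, is a special case. For it $p_l=m\ge Q$, so $\Gamma'\le\rho\Gamma<\Gamma$. If it starts close enough to $\bar p$, it never leaves the neighborhood in (ii).

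\subsection{The exponent for random sampling}

Zhou and Su place the decay exponent of $\E[S(t)]$ in the half-open interval $[1,2)$, and expect it to equal $1$. The estimates already obtained show that it does.

Equation~(\ref{int}) gives $N(1-\rho)\le sz$, so $\gamma=O(V)$. Choose $\eta>0$ so small that $|\xi|\le1/2$ and $V\le2S$ whenever $V\le\eta$. In that region $1/(1+\xi)\le1-\xi+2\xi^2$, so Eq.~(\ref{second}) gives $\E_p[1/V']\le1/V+C_2$ for a constant $C_2$. We may assume $V(0)\le\eta/2$, since such a state is reached at some fixed time with positive probability. Let $\tau$ be the first time at which $V>\eta$. The maximal inequality for nonnegative supermartingales\cite{Neveu75} gives $P(\tau<\infty)\le V(0)/\eta\le1/2$. By the Cauchy-Schwarz inequality,
\[
\frac14\le\E\big[V(t)\mathbf 1_{\tau=\infty}\big]\,
\E\left[\frac1{V(\min(t,\tau))}\right]
\le2\,\E[S(t)]\left(\frac1{V(0)}+C_2t\right).
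\]
Hence $\liminf t\,\E[S(t)]>0$ from every initial state $p(0)\ne\bar p$.

\section{Conclusions and Discussion}
\label{sec4}

We have proved the two convergence bounds of Zhou and Su for the exact process. The identity (\ref{key}) takes the place of their approximate recursion, and Eq.~(\ref{low}) takes the place of the analysis of the greedy algorithm. The idea of following the reciprocal of the error, used in Eq.~(\ref{recip}), is theirs.

Their bounds are phrased through two auxiliary sequences starting at $Z_0=S(0)$. The lower one, $Z_{t+1}=Z_t-2Z_t^{3/2}$, satisfies $Z_t\le[t+S(0)^{-1/2}]^{-2}$ for $S(0)<1/4$, so (ii) contains their inequality $S(t)\ge Z_t$. The upper one, $Z_{t+1}=Z_t-Z_t^2$, lies between $[1-S(0)]/[t+1/S(0)]$ and $1/[t+1/S(0)]$. Thus (i) gives $\E[S(t)]\le Z_t$ for all large $t$ from any start, and $\E[S(t)]\le(1+\epsilon)Z_t$ for all $t$ from a start near $\bar p$.

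We do not claim $\E[S(t)]\le Z_t$ for all $t$ and all $S(0)<1/2$. That statement holds for their approximate recursion, but it is false for the process itself. With $f=1+NS\le N$, for example, a probability grows by at most a factor $N$ per step. A run that starts close enough to a face of the simplex therefore stays far from $\bar p$ for as long as we please.

For the exact optimum the constant in (i) improves. Equation~(\ref{fc}) gives $z=(\kappa+o(1))s$ with $\kappa=N/(N-1)$, so the boundary term in Eq.~(\ref{parts}) is $(\kappa+o(1))s^2/2$. We may then replace $1+1/N$ by $\kappa$ in Eq.~(\ref{gamma}) and in what follows it, obtaining $\limsup t\,\E[S(t)]\le1-1/N$. The normalized histogram of $t$ independent uniform draws has mean squared error exactly $(1-1/N)/t$. In this precise sense the optimal WL algorithm is asymptotically at least as good as conventional Monte Carlo sampling.

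As in Ref.~\onlinecite{Zhou08}, we have assumed that each bin is drawn from the current $p$ and that $f$ can be computed from $p$. Autocorrelation, and the practical problem of estimating $S$, lie outside the theorem.

\end{document}
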